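\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}

\title{Shapley effects of random fields under mesh refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the input of a model is a random field, Shapley effects are computed by cutting the domain into cells and treating each cell as one input. We determine the limits of these effects as the mesh is refined. Our main result is an invariance principle for dependent, non-Gaussian inputs. It states that the whole vector of effects converges in $\ell^1$ to an explicit density, which is obtained by observing the limiting field in Gaussian noise. For a square-integrable field plus independent white noise (a nugget), the limit exists for every square-integrable response and is the same for all meshes. Without the nugget, no nonconstant response has a mesh-independent limit: the choice of mesh can move almost all of the variance onto a set of arbitrarily small volume. We also identify the limit for thresholded material models and for positively dependent lattice fields. For the planar Ising model, the density formula holds at every temperature, including the critical one.
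\end{abstract}

\noindent\textbf{Key words.} variance-based sensitivity analysis, Shapley effects, dependent inputs, random fields, stochastic localization, Ising model

\smallskip
\noindent\textbf{MSC codes.} 60F05, 60G60, 65C05, 91A12, 82B20

\section{Introduction}\label{sec:introduction}

Many computational models take a spatial field as input, and a basic task of sensitivity analysis is to find the regions responsible for the variance of the output. Shapley effects \cite{O14} are a natural tool, because they remain nonnegative and add up to the variance when the inputs are dependent \cite{SNS16,OP17}. To use them, one divides the domain into cells and lets each cell be a player.

Hirono and Goda \cite{HG26} recently developed an unbiased estimator for this setting that needs only Markov chains for the conditional laws. Their examples include an Ising model and a two-phase material on nine cells, and they note that their material results do not address convergence in the number of cells. That question comes before any estimator. If the effects have no limit, or if the limit depends on the mesh, then an accurately computed sensitivity map partly describes the discretization.

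There is reason for concern, since duplicating an input changes Shapley values \cite{KVSF20} and refining a mesh creates many near duplicates. There is also no orthogonal analysis-of-variance decomposition to work with. Existing asymptotic results for Shapley effects concern other questions, such as linear Gaussian models with block-diagonal covariance \cite{BBCM} and Gaussian approximation of a fixed number of inputs \cite{BBDM}.

A related line of work studies games with a continuum of players. Limits along refining partitions were introduced by Kannai \cite{K66} and developed by Aumann and Shapley \cite{AS74}, and limits that depend on a population measure appear in \cite{H80}. These notions have been used for functional regressors \cite{DP24} and for individual predictions of neural operators \cite{STCH26}. The classical existence theorems require structure, such as approximability by smooth functions of finitely many measures, which the explained variance of a dependent field need not have. To our knowledge, the behavior of Shapley effects under mesh refinement has not been determined.

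Our starting point is that an initial segment of a random permutation is a random sample of the cells. Weighted sums over this sample estimate the corresponding sums over all cells, with Gaussian errors. On a fine mesh, the permutation therefore resembles the observation $Y_s=sW+B_s$ of the field $W$ in Brownian noise $B$. This is Eldan's stochastic localization \cite{E13,EM22}; its analogy with revealing one coordinate at a time is developed in \cite{CE22}. We prove that the Shapley effects of a response $f$ converge to the \emph{localization density}
\begin{equation}\label{eq:intro}
 \Phi_f(r)=\int_0^\infty \EE\!\left[\Cov\bigl(f,W(r)\,|\,Y_s\bigr)^2\right]\dd s ,
\end{equation}
provided that the sampled cells carry no more information in the limit than their weighted sums and that the limiting observation is regular (Theorem~\ref{thm:invariance}). The same formula holds for positively dependent binary lattice fields with summable covariances (Theorem~\ref{thm:short}). In that case no assumption is made on the mixing of the conditional laws.

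These results have three consequences. First, for a square-integrable field with an independent white-noise component of intensity $\kappa\ge0$, Shapley effects have a mesh-independent limit if and only if $\kappa>0$. This dichotomy holds separately for every nonconstant response (Theorem~\ref{thm:nugget}). Second, the material model of \cite{HG26} is on the mesh-dependent side, and a direct argument gives its limit for each asymptotic density of cells (Theorem~\ref{thm:points}). Third, \eqref{eq:intro} holds for the planar Ising model at every temperature. For a weighted magnetization, the limit is the squared weight off criticality, while at criticality every region receives a positive share (Theorem~\ref{thm:ising}).

Section~\ref{sec:preliminaries} fixes notation and defines the localization density. Section~\ref{sec:convergence} proves the general limit theorems. Section~\ref{sec:applications} treats the three classes of models, and Section~\ref{sec:conclusion} discusses what remains open.

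\section{Preliminaries}\label{sec:preliminaries}

Let $D=[0,1]^p$, write $|A|$ for Lebesgue measure, and let $e_1,e_2,\ldots$ be the orthonormal basis of $L^2(D)$ formed by products of Legendre polynomials. A \emph{cylinder function} is a bounded continuous function on $\mathbb R^{\mathbb N}$ that depends on finitely many coordinates.

\subsection{Shapley effects}

Let $(X_a)$ be a finite family of inputs and let $f$ be a square-integrable response. Put $v(S)=\VV[\EE[f\,|\,X_S]]$. We generate a uniform permutation by independent arrival times $T_a>0$ with a common continuous law, independent of $(X,f)$. Let $S_s=\{a:T_a\le s\}$, and let $\Fcal_s$ be generated by all the arrival times and by $X_{S_s}$. Write $\Delta_af$ for the jump of the martingale $\EE[f\,|\,\Fcal_s]$ at $T_a$. By orthogonality of martingale increments, the unnormalized Shapley effect of $X_a$ is
\begin{equation}\label{eq:shapley}
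 \phi_a(f)=\EE\bigl[v(S_{T_a})-v(S_{T_a}\setminus\{a\})\bigr]=\EE[(\Delta_af)^2].
\end{equation}
The effects sum to at most $\VV[f]$, with equality when $f$ is a function of the inputs.

For a random array $\zeta=(\zeta_a)$, put $\|\zeta\|^2=\sum_a\EE[\zeta_a^2]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \sum_a\bigl|\EE[\zeta_a^2]-\EE[\zeta_a'^2]\bigr|\le\|\zeta-\zeta'\|\,\|\zeta+\zeta'\|.
\end{equation}
Since $\Delta_a$ is linear, we obtain a bound that does not depend on the number of inputs:
\begin{equation}\label{eq:stability}
 \sum_a|\phi_a(f)-\phi_a(f')|\le\|f-f'\|_2\,\|f+f'\|_2 .
\end{equation}

\subsection{Meshes and responses}

A \emph{mesh sequence} is a sequence of finite Borel partitions of $D$ whose largest cell diameter tends to zero. Each cell $a$ of the $n$-th mesh has a reference point $r_a\in a$ and an input $X_a$. We suppress the dependence on $n$ and identify a set of cells with its union. For real inputs and continuous $g$, define
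\[
 W_n(g)=\sum_a g(r_a)X_a,\qquad W_n=(W_{n,i})_{i\ge1},\quad W_{n,i}=W_n(e_i).
\]
Centering and rescaling the inputs does not change their Shapley effects, so we may normalize $W_n$ as convenient.

A limiting field is a sequence $W=(W_i)_{i\ge1}$ of square-integrable random variables. It is a \emph{white noise} if the $W_i$ are independent standard normal variables. We say that responses $f_n$ \emph{converge} to $f\in L^2(\sigma(W))$ if, for every $\varepsilon>0$, some cylinder function $F$ satisfies
\begin{equation}\label{eq:responses}
 \|f-F(W)\|_2\le\varepsilon,\qquad \limsup_{n\to\infty}\|f_n-F(W_n)\|_2\le\varepsilon .
\end{equation}
If $W_n\to W$ coordinatewise in probability on a common space, this holds whenever $f_n\to f$ in $L^2$.

\subsection{Stochastic localization}

Let $B=(B^i)_{i\ge1}$ be independent standard Brownian motions, independent of $W$. Put $Y_s=sW+B_s$, and let $(\Ycal_s)$ be the filtration of $Y$. The bridge $(Y_u-uY_s/s)_{u\le s}$ is independent of $(W,Y_s)$, so conditioning $W$ on the path up to time $s$ is the same as conditioning on $Y_s$. By L\'evy's characterization, the innovations
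\[
 I^i_s=Y^i_s-\int_0^s\EE[W_i\,|\,Y_u]\dd u
\]
are independent $(\Ycal_s)$-Brownian motions. We call $W$ \emph{regular} if every square-integrable $(\Ycal_s)$-martingale is a deterministic constant plus a stochastic integral with respect to $I$. The next lemma is the usual filtering identity \cite{FKK72}.

\begin{lemma}[Localization density]\label{lem:density}
Let $W$ be regular and $f\in L^2(\sigma(W))$. Put
\begin{equation}\label{eq:density}
 H_s(r)=\sum_{i\ge1}\Cov(f,W_i\,|\,Y_s)\,e_i(r),\qquad
 \Phi_f(r)=\int_0^\infty\EE[H_s(r)^2]\dd s .
\end{equation}
Then the series converges in $L^2(\mathrm ds\otimes\PP\otimes\mathrm dr)$, and $\int_D\Phi_f=\VV[f]$.
\end{lemma}

\begin{proof}
Since $W=\lim_{s\to\infty}Y_s/s$, regularity gives $f-\EE[f]=\sum_i\int_0^\infty H^i_s\dd I^i_s$ for some integrands $H^i$. Let $h$ be bounded and predictable, with bounded support in time. Independence of $B$ and $W$ gives $\EE[f\int h\dd B^i]=0$. Hence
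\[
 \EE\int h_sH^i_s\dd s=\EE\Bigl[f\int h\dd I^i\Bigr]
 =\EE\int h_s\,f\,\bigl(W_i-\EE[W_i\,|\,Y_s]\bigr)\dd s .
\]
Thus $H^i_s=\Cov(f,W_i\,|\,Y_s)$ almost everywhere, and the It\^o isometry completes the proof.
\end{proof}

Equation \eqref{eq:density} is the precise meaning of \eqref{eq:intro}. Our aim is to prove that
\begin{equation}\label{eq:goal}
 \sum_a\Bigl|\phi_a(f_n)-\int_a\Phi_f(r)\dd r\Bigr|\longrightarrow0
 \qquad\text{whenever $f_n$ converges to $f$.}
\end{equation}
The map $f\mapsto H$ is linear, so $\Phi_f$ satisfies the $L^1$ analogue of \eqref{eq:stability}. By \eqref{eq:responses}, it therefore suffices to prove \eqref{eq:goal} for $f_n=F(W_n)$ and $f=F(W)$, where $F$ is a cylinder function.

\section{Convergence to the localization density}\label{sec:convergence}

We first identify the Gaussian observation contained in a random permutation and prove the invariance principle. We then give a criterion for its hypotheses. Short-range dependence needs a separate argument, because neighboring cells then remain informative about each other.

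\subsection{Gaussian limit of a random permutation}

We use the following two conditions.
\begin{enumerate}
\item[(A1)] $W_n$ converges to $W$ in finite-dimensional distributions, and $\sup_n\EE[W_{n,i}^2]<\infty$ for each $i$.
\item[(A2)] There are constants $\kappa_n>0$ with $\kappa_n\to\kappa\in[0,\infty)$ such that $\max_a|X_a|/\kappa_n\to0$ in probability and
\[
 \sup_A\ \EE\,\Bigl|\kappa_n^{-1}\sum_{a\in A}X_a^2-|A|\Bigr|\longrightarrow0,
\]
where $A$ ranges over all sets of cells.
\end{enumerate}
By integration over level sets, the last limit extends from indicators of sets to uniformly bounded deterministic weights.

Choose the arrival times with $\PP(T_a>s)=(1+\kappa_ns)^{-1}$. Their hazard rate is $q_n(s)=\kappa_n/(1+\kappa_ns)$. Define the $\Fcal_s$-measurable statistics
\[
 Y^n_s=(Y^{n,i}_s)_{i\ge1},\qquad Y^{n,i}_s=\frac1{q_n(s)}\sum_{a\in S_s}e_i(r_a)X_a .
\]

\begin{lemma}[Sampling error]\label{lem:sampling}
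Under {\rm(A1)} and {\rm(A2)}, $(W_n,Y^n)$ converges to $(W,Y)$ in finite-dimensional distributions.
\end{lemma}

\begin{proof}
We have $Y^{n,i}_s-sW_{n,i}=\sum_ae_i(r_a)X_aN_{a,s}$, where
\[
 N_{a,s}=\kappa_n^{-1}\bigl(1-(1+\kappa_ns)\one\{T_a>s\}\bigr).
\]
These processes are centered, independent of each other and of $X$, and satisfy $\Cov(N_{a,s},N_{a,u})=\min(s,u)/\kappa_n$ and $|N_{a,s}|\le\kappa_n^{-1}+s$. Condition on $X$. By (A2), the bound on the summands tends to zero and the covariances of the sums tend to $\min(s,u)\delta_{ij}$, both in probability. The Lindeberg--Feller theorem shows that the conditional finite-dimensional laws converge in probability to those of $B$. Together with (A1), this proves the claim.
\end{proof}

\subsection{The invariance principle}

The sampled cells determine $Y^n_s$. The third condition says that they contain no further information about the limiting field.
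\begin{enumerate}
\item[(A3)] For every $s>0$ and every cylinder function $F$,
\[
 \limsup_{n\to\infty}\EE\bigl[\EE[F(W_n)\,|\,\Fcal_s]^2\bigr]\le\EE\bigl[\EE[F(W)\,|\,Y_s]^2\bigr].
\]
\end{enumerate}
This condition concerns only the total variance explained by a random set of cells. Nevertheless, it determines how the variance is divided among the individual cells.

\begin{theorem}[Invariance principle]\label{thm:invariance}
Suppose that {\rm(A1)--(A3)} hold and that $W$ is regular. Then \eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
Let $f_n=F(W_n)$ and $f=F(W)$ for a cylinder function $F$. Put $M^n_s=\EE[f_n\,|\,\Fcal_s]$ and $M_s=\EE[f\,|\,Y_s]$. We compare the increments $\Delta_af_n$ with an explicit array. Take
\[
 h_s(r)=\sum_{i\le k}h_i(s,Y_s)\,e_i(r),
\]
where each $h_i$ is bounded and continuous, depends on finitely many coordinates, and vanishes for $s\ge s_0$. Since $H_s$ is a function of $(s,Y_s)$, such processes approximate $H$ in $L^2(\mathrm ds\otimes\PP\otimes\mathrm dr)$. We denote the norm and inner product of this space by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Define $h^n$ by replacing $Y$ with $Y^n$, and set
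\[
 \zeta_a=h^n_{T_a-}(r_a)\,X_a/q_n(T_a).
\]
We use the compensation formula
\begin{equation}\label{eq:compensation}
 \EE[\Theta_{T_a}]=\EE\int_0^\infty\Theta_s\,\one\{T_a>s\}\,q_n(s)\dd s,
\end{equation}
valid for integrable left-continuous processes $\Theta_s$ determined by $X$ and the arrivals before $s$.

\emph{Cross term.} Given the arrival times, $\zeta_a$ is a function of the inputs revealed up to and including $T_a$. Therefore
\[
 \EE[\zeta_a\,\Delta_af_n]=\EE[(f_n-M^n_{T_a-})\zeta_a]
 =\int_0^{s_0}\EE\bigl[(f_n-M^n_s)\,h^n_s(r_a)X_a\one\{T_a>s\}\bigr]\dd s .
\]
The indicator can be removed, because $h^n_s(r_a)X_a\one\{T_a\le s\}$ is $\Fcal_s$-measurable. Summing over the cells gives the exact identity
\begin{equation}\label{eq:cross}
 \sum_a\EE[\zeta_a\,\Delta_af_n]
 =\sum_{i\le k}\int_0^{s_0}\EE\bigl[(f_n-M^n_s)\,W_{n,i}\,h_i(s,Y^n_s)\bigr]\dd s .
\end{equation}
For any cylinder function $m$,
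\begin{equation}\label{eq:projection}
 \EE[(M^n_s-m(Y^n_s))^2]=\EE[(M^n_s)^2]-\EE\bigl[2f_nm(Y^n_s)-m(Y^n_s)^2\bigr].
\end{equation}
By (A3) and Lemma~\ref{lem:sampling}, the upper limit of \eqref{eq:projection} is at most $\EE[(M_s-m(Y_s))^2]$, which can be made arbitrarily small. We may thus replace $M^n_s$ by $m(Y^n_s)$ in \eqref{eq:cross} and pass to the limit, using the $L^2$ bound in (A1) and dominated convergence in $s$. Since $\EE[(f-M_s)W_i\,|\,Y_s]=\Cov(f,W_i\,|\,Y_s)$, the limit is $\langle H,h\rangle$.

\emph{Quadratic term.} Let $A_n$ be any sets of cells. By \eqref{eq:compensation},
\[
 \sum_{a\in A_n}\EE[\zeta_a^2]
 =\sum_{i,j\le k}\int_0^{s_0}\EE\bigl[(h_ih_j)(s,Y^n_s)\,Q^{ij}_n(s)\bigr]\dd s,
\]
where
\[
 Q^{ij}_n(s)=\sum_{a\in A_n}(e_ie_j)(r_a)\,\frac{X_a^2}{\kappa_n}\,(1+\kappa_ns)\one\{T_a>s\}.
\]
Put $V_n=\kappa_n^{-1}\sum_aX_a^2$, which tends to one in $L^1$. The factor $(1+\kappa_ns)\one\{T_a>s\}$ has mean one and variance $\kappa_ns$. Given $X$, the variance of $Q^{ij}_n(s)$ is therefore $O(V_n\max_aX_a^2)$, which tends to zero in probability. Also $|Q^{ij}_n(s)|=O(V_n)$, uniformly for $s\le s_0$. It follows from (A2) that $Q^{ij}_n(s)-\int_{A_n}e_ie_j\to0$ in $L^1$. Writing $\Phi^h(r)=\int\EE[h_s(r)^2]\dd s$, we obtain $\sum_{a\in A_n}\EE[\zeta_a^2]-\int_{A_n}\Phi^h\to0$. Choosing $A_n$ according to the signs of the individual differences gives
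\begin{equation}\label{eq:quadratic}
 \sum_a\Bigl|\EE[\zeta_a^2]-\int_a\Phi^h\Bigr|\longrightarrow0 .
\end{equation}

\emph{Conclusion.} The effects sum to the variance, so $\|\Delta f_n\|^2=\VV[f_n]\to\VV[f]=\|H\|^2$ by Lemma~\ref{lem:density}. Combining the three limits yields $\|\Delta f_n\pm\zeta\|\to\|H\pm h\|$. By \eqref{eq:cs}, its integral analogue, and \eqref{eq:quadratic},
\[
 \limsup_{n\to\infty}\sum_a\Bigl|\phi_a(f_n)-\int_a\Phi_f\Bigr|\le2\,\|H-h\|\,\|H+h\| .
\]
Letting $h\to H$ completes the proof.
\end{proof}

\subsection{A likelihood criterion}

Condition (A3) and regularity can be checked together by comparison with independent inputs. Under a reference law $\PP^0$, let $X_a=(\kappa_n|a|)^{1/2}\epsilon_a$, where the $\epsilon_a$ are independent with a fixed law of mean zero and variance one. The arrival times keep their law.

\begin{proposition}[Likelihood criterion]\label{prop:criterion}
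Assume {\rm(A1)}, {\rm(A2)}, and $\max_a|a|/\kappa_n\to0$. Suppose that $\PP$ has a density $Z^n_s$ with respect to $\PP^0$ on $\Fcal_s$. Suppose also that, for all $s,\varepsilon>0$, some cylinder function $z$ satisfies
\begin{equation}\label{eq:criterion}
 \limsup_{n\to\infty}\EE^0|Z^n_s-z(Y^n_s)|\le\varepsilon .
\end{equation}
Then {\rm(A3)} holds and $W$ is regular. Consequently, \eqref{eq:goal} holds.
\end{proposition}

\begin{proof}
Under $\PP^0$,
\[
 \frac{Y^{n,i}_s}{1+\kappa_ns}=\sum_{a\in S_s}e_i(r_a)\,(|a|/\kappa_n)^{1/2}\epsilon_a .
\]
Given the arrival times, this process has independent increments. Its conditional covariances have variance $O(\max_a|a|/\kappa_n)$, and they converge to those of independent Brownian motions run with the clock $s/(1+\kappa s)$. By the Lindeberg--Feller theorem, $Y^n$ converges under $\PP^0$ to $Y^0_s=s\sqrt\kappa\,\xi+B_s$, where $\xi$ is a white noise. For $u>s$ and a cylinder function $G$, the same theorem applied to the increment gives
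\begin{equation}\label{eq:transition}
 \EE^0[G(Y^n_u)\,|\,\Fcal_s]-\Gamma G(Y^n_s)\longrightarrow0\quad\text{in }L^1(\PP^0),
\end{equation}
where $\Gamma$ is the Gaussian transition operator of $Y^0$ from $s$ to $u$.

We first prove regularity. Testing \eqref{eq:criterion} against cylinder functions shows that the law of $Y_s$ is a total variation limit of measures that are absolutely continuous with respect to the law of $Y^0_s$. It is therefore absolutely continuous itself. The bridges of $Y$ and $Y^0$ have the same law, so absolute continuity extends to the paths on $[0,s]$. Let $Z$ be the density process, and let $M$ be a bounded $(\Ycal_s)$-martingale. Under the law of $Y^0$ the filtration is Brownian, so the martingales $Z$ and $ZM$ are constants plus stochastic integrals. Under the law of $Y$, the process $Z$ never vanishes. It\^o's formula for $(ZM)/Z$ and Girsanov's theorem then express $M$ as a constant, plus an integral with respect to $I$, plus a continuous process of finite variation. The last term is a local martingale and so vanishes. Bounded martingales are dense among square-integrable ones, which proves regularity.

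To prove (A3), let $f_n=F(W_n)$ with $|F|\le1$, and fix $s,\varepsilon>0$. By Lemma~\ref{lem:sampling}, for some $u>s$ the function $G(y)=F(y/u)$ satisfies $\limsup_n\|f_n-G(Y^n_u)\|_2\le\varepsilon$. Take $z$ from \eqref{eq:criterion} at time $u$, and replace it by $\max(z,\varepsilon)$, which at most doubles the error bound. Then $m=\Gamma(zG)/\Gamma z$ is a cylinder function with $|m|\le1$. Put $N=\EE^0[Z^n_uG(Y^n_u)\,|\,\Fcal_s]$. Bayes' formula and \eqref{eq:transition} give
\begin{align*}
 \EE\bigl|\EE[G(Y^n_u)\,|\,\Fcal_s]-m(Y^n_s)\bigr|
 &=\EE^0|N-Z^n_sm(Y^n_s)|\\
 &\le\EE^0|N-\Gamma(zG)(Y^n_s)|+\EE^0|Z^n_s-\Gamma z(Y^n_s)|\le4\varepsilon+o(1).
\end{align*}
Thus the left side of \eqref{eq:projection} is at most $10\varepsilon+o(1)$. The last expectation in \eqref{eq:projection} converges to $\EE[2fm(Y_s)-m(Y_s)^2]\le\EE[M_s^2]$. Letting $\varepsilon\to0$ proves (A3).
\end{proof}

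\subsection{Short-range positive dependence}

Divide $D$ into $d=n^p$ equal cubes, indexed by a box in $\mathbb Z^p$ with the maximum norm. Let the cells carry variables $x_a\in\{0,1\}$ with joint law $\rho_n$. We assume the following.
\begin{enumerate}
\item[(B1)] $\rho_n$ is strictly positive and satisfies $\rho_n(x\vee y)\rho_n(x\wedge y)\ge\rho_n(x)\rho_n(y)$.
\item[(B2)] $\Cov(x_a,x_b)\le c(a-b)$ for a fixed symmetric summable function $c\ge0$.
\item[(B3)] There is a nondeterministic stationary law $\nu$ on $\{0,1\}^{\mathbb Z^p}$ such that the pattern in any fixed window around $a$ converges in law to its $\nu$-distribution as the lattice distance from $a$ to the boundary tends to infinity.
\end{enumerate}
Condition (B1) is preserved by conditioning, so all conditional covariances are nonnegative \cite{FKG71}. Put $\chi=\sum_b\Cov_\nu(x_0,x_b)\in(0,\infty)$ and $X_a=(x_a-\EE[x_a])/\sqrt{\chi d}$. In this subsection the arrival times are uniform on $[0,1]$, and we abbreviate $\Delta^i_a=\Delta_aW_{n,i}$.

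The next lemma uses the fact that, under (B1), observing more cells reduces covariances on average. A similar monotonicity is exploited in \cite{EEGP23}.

\begin{lemma}[Locality of the increments]\label{lem:bracket}
Under {\rm(B1)--(B3)}, there is a continuous nondecreasing function $\tau$, with $\tau(0)=0$ and $\tau(1)=1$, such that for all $i,j$,
\begin{equation}\label{eq:bracket}
 \sup_{A,\,t}\ \EE\,\Bigl|\sum_{a\in A\cap S_t}\Delta^i_a\Delta^j_a-\tau(t)\int_Ae_ie_j\Bigr|\longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
Reveal the cells in any fixed order, and let $\delta_{ab}$ be the change in the conditional mean of $x_b$ when $x_a$ is revealed. If $S$ is the set of earlier cells, then
\[
 \delta_{ab}=\frac{\Cov(x_a,x_b\,|\,x_S)}{\VV[x_a\,|\,x_S]}\,\bigl(x_a-\EE[x_a\,|\,x_S]\bigr).
\]
For fixed $a$, all these numbers have the same sign, and $|\delta_{ab}|\le1$. Orthogonality gives $\sum_a\EE[\delta_{ab}\delta_{ab'}]=\Cov(x_b,x_{b'})$. Every term is nonnegative, and $\EE[\Cov(x_b,x_{b'}\,|\,x_S)]$ is the part of the sum with $a\notin S$. Hence
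\begin{equation}\label{eq:delta}
 \EE|\delta_{ab}|=2\,\EE[\Cov(x_a,x_b\,|\,x_S)]\le2c(a-b).
\end{equation}

Now use the random order, and put $c_R=\sum_{|y|>R}c(y)$. Bounding the sum over $a$ in these two ways gives
\begin{equation}\label{eq:far}
 \frac1d\sum_a\EE\Bigl[\Bigl(\sum_{b:\,|b-a|>R}|\delta_{ab}|\Bigr)^2\Bigr]
 \le\frac1d\sum_{b,b'}\ \sum_{a:\,|a-b|>R}\EE[\delta_{ab}\delta_{ab'}]
 \le\sum_y\min\{c(y),2c_R\}.
\end{equation}
The right side tends to zero as $R\to\infty$, by dominated convergence.

For $|b-a|\le R<R'$, define $\tilde\delta_{ab}$ like $\delta_{ab}$, but ignoring all observations at distance more than $R'$ from $a$. Adding the ignored observations one at a time and using \eqref{eq:delta} shows that $\EE|\delta_{ab}-\tilde\delta_{ab}|\le4c_{R'-R}$. Put $\eta_a=\sum_{|b-a|\le R}\tilde\delta_{ab}$, with $R'=R'(R)$ sufficiently large. Since $\Delta^i_a=(\chi d)^{-1/2}\sum_be_i(r_b)\delta_{ab}$ and $e_i$ is uniformly continuous,
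\begin{equation}\label{eq:local}
 \lim_{R\to\infty}\limsup_{n\to\infty}\sum_a\EE\Bigl[\bigl(\Delta^i_a-(\chi d)^{-1/2}e_i(r_a)\eta_a\bigr)^2\Bigr]=0 .
\end{equation}

Fix $R$. The variable $\eta_a^2\one\{T_a\le t\}$ is a bounded function of the inputs and arrival times within distance $R'$ of $a$. By (B3), its mean converges away from the boundary, uniformly in $t$, to a Lipschitz function $\chi\tau_R(t)$. For functions $G,G'$ bounded by one, Newman's covariance inequality for associated variables \cite{N80} gives
\[
 |\Cov(G(x_E),G'(x_{E'}))|\le4\sum_{b\in E,\,b'\in E'}\Cov(x_b,x_{b'}).
\]
So the covariances of the variables $\eta_a^2\one\{T_a\le t\}$ tend to zero uniformly with the distance. Chebyshev's inequality proves \eqref{eq:bracket} with $\tau_R$ in place of $\tau$ and with the approximations in \eqref{eq:local} in place of $\Delta^i_a$ and $\Delta^j_a$.

Take $e_i=e_j=1$ and $A=D$. Then \eqref{eq:local} shows that $\tau_R$ converges uniformly to a function $\tau$, which is continuous and nondecreasing. Applying \eqref{eq:local} again gives \eqref{eq:bracket}. Finally, $\tau(1)=\lim_n\VV[W_n(1)]=1$ by (B2) and (B3).
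\end{proof}

\begin{theorem}[Universality under positive dependence]\label{thm:short}
Under {\rm(B1)--(B3)}, \eqref{eq:goal} holds with $W$ a white noise. In particular, for $f_n=W_n(g)$ with $g$ continuous,
\[
 \sum_a\Bigl|\phi_a(f_n)-\int_ag^2\Bigr|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Fix $k$. The martingale $\mu_t=(\EE[W_{n,i}\,|\,\Fcal_t])_{i\le k}$ has jumps $\Delta_a=(\Delta^i_a)_{i\le k}$. By Lemma~\ref{lem:bracket}, its quadratic variation converges in $L^1$ to $\tau(t)$ times the identity. Since $\tau$ is continuous, its largest jump tends to zero in $L^2$. The martingale central limit theorem \cite[Theorem~7.1.4]{EK86} shows that $\mu$ converges in law to $b\circ\tau$, where $b$ is a standard Brownian motion in $\mathbb R^k$. In particular, $W_n$ converges to a white noise, as in \cite{N80}.

Let $w$ be bounded and uniformly continuous. As the limit is continuous, $w(t,\mu_{t-})$ is uniformly close in probability to a step process on a sufficiently fine fixed grid. The sums $\sum_a|\Delta_a|^2$ are uniformly integrable. Therefore \eqref{eq:bracket} gives, for any sets of cells $A_n$,
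\begin{equation}\label{eq:weighted}
 \sum_{a\in A_n}w(T_a,\mu_{T_a-})\Delta^i_a\Delta^j_a
 -\int_{A_n}e_ie_j\ \int_0^1w(t,\mu_t)\dd\tau(t)\longrightarrow0\quad\text{in }L^1 .
\end{equation}

It suffices to treat $f_n=F(\mu_1)$ with $F$ smooth and compactly supported. Put
\[
 u(t,y)=\EE[F(y+b_{1-t})],\qquad \zeta_a=\nabla u(\tau(T_a),\mu_{T_a-})\cdot\Delta_a .
\]
Expand $u(\tau(t),\mu_t)$ to second order at each jump. By \eqref{eq:weighted} and the backward heat equation, the second-order terms cancel the change between jumps in the limit. The remainder is $O(\sum_a|\Delta_a|^3)$. Hence $f_n-\EE[f_n]-\sum_a\zeta_a\to0$ in probability.

The $\zeta_a$ are martingale increments, and \eqref{eq:weighted} gives
\[
 \EE\Bigl[\Bigl(\sum_a\zeta_a\Bigr)^2\Bigr]=\|\zeta\|^2\longrightarrow\int_0^1\EE|\nabla u(t,b_t)|^2\dd t=\VV[F(b_1)].
\]
Since $f_n$ is bounded, $\VV[f_n]$ and $\Cov(f_n,\sum_a\zeta_a)$ have the same limit. The preceding convergence therefore holds in $L^2$, which means that $\|\Delta f_n-\zeta\|\to0$. By \eqref{eq:cs} and \eqref{eq:weighted}, the effects converge in $\ell^1$ to the density
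\[
 r\longmapsto\int_0^1\EE\Bigl[\Bigl(\sum_{i\le k}\partial_iu(t,b_t)\,e_i(r)\Bigr)^2\Bigr]\dd t .
\]

It remains to identify this density. For a white noise $W$, the process $b_t=Y_s/(1+s)$ with $t=s/(1+s)$ is a sequence of Brownian motions ending at $b_1=W$. Thus $W$ is regular, $\EE[F(W)\,|\,Y_s]=u(t,b_t)$, and $H_s=(1+s)^{-1}\sum_i\partial_iu(t,b_t)e_i$. Since $\mathrm dt=(1+s)^{-2}\mathrm ds$, the density is $\Phi_f$.

For polynomial $g$, both the law and the second moment of $W_n(g)$ converge, so \eqref{eq:responses} holds. The bound $\|W_n(g)\|_2=O(\|g\|_\infty)$ from (B2) extends this to continuous $g$. In this case $H_s=g/(1+s)$ and $\Phi_f=g^2$.
\end{proof}

The dependence between neighboring cells changes the speed $\tau$ at which variance is explained, but this speed cancels from the allocation.

\section{Applications to spatial models}\label{sec:applications}

We consider cell integrals of a general field, a thresholded material observed at the cell centers, and the Ising model.

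\subsection{Fields with and without a nugget}

Let $U$ be any random field with $\EE\int_DU^2<\infty$, and let $\xi$ be an independent white noise on $D$. For $\kappa\ge0$ and $g\in L^2(D)$, define
\begin{equation}\label{eq:nugget}
 W(g)=\int_DgU+\sqrt\kappa\,\xi(g),\qquad W_i=W(e_i),\qquad X_a=W(\one_a).
\end{equation}
The field $U$ need not be Gaussian, stationary, or weakly dependent.

\begin{theorem}[Mesh independence]\label{thm:nugget}
Let $f\in L^2(\sigma(W))$ be nonconstant.
\begin{enumerate}
\item[(i)] If $\kappa>0$, then $W$ is regular and $\sum_a|\phi_a(f)-\int_a\Phi_f|\to0$ along every mesh sequence.
\item[(ii)] If $\kappa=0$, then for every $\varepsilon>0$ there are disjoint closed sets $E_1,E_2$ of volume less than $\varepsilon$ and two sequences of meshes of dyadic cubes such that, along the $j$-th sequence,
\[
 \sum_{a\subset E_j}\phi_a(f)\ge(1-\varepsilon)\VV[f].
\]
\end{enumerate}
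Consequently, the measures $\sum_a\phi_a(f)\delta_{r_a}$ have a weak limit common to all mesh sequences if and only if $\kappa>0$.
\end{theorem}

\begin{proof}
(i) Take $\kappa_n=\kappa$. We have $W_{n,i}\to W_i$ in $L^2$, which gives (A1) and \eqref{eq:responses} with $f_n=f$. Moreover,
\begin{equation}\label{eq:zeroqv}
 \EE\sum_a\Bigl(\int_aU\Bigr)^2\le\max_a|a|\ \EE\int_DU^2\longrightarrow0,
\end{equation}
and $\sum_a\EE[\xi(\one_a)^4]\le3\max_a|a|$. These two bounds give (A2).

Let $\PP^0$ be the law obtained with $U=0$. Conditioning on $U$ and applying the Cameron--Martin theorem shows that $W$ has a density $L$ with respect to $\PP^0$. Thus $Z^n_s=\EE^0[L\,|\,\Fcal_s]$. Approximate $L$ in $L^1(\PP^0)$ by a cylinder function $\ell(W)$, and then by $\ell(W_n)$. Under $\PP^0$ and given $\Fcal_s$, the sequence $W_n$ is Gaussian with mean $\kappa Y^n_s/(1+\kappa s)$, and its covariances converge in probability to $\kappa\delta_{ij}/(1+\kappa s)$. Hence $\EE^0[\ell(W_n)\,|\,\Fcal_s]-z(Y^n_s)\to0$ in $L^1(\PP^0)$ for a cylinder function $z$. Proposition~\ref{prop:criterion} applies.

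(ii) For a finite union $E$ of dyadic cubes, let $v_E$ be the variance of the conditional mean of $f$ given $U|_E$. Divide $E$ into dyadic cubes of level $m$, and let $S$ contain each of them independently with a fixed probability $\theta>0$. By \eqref{eq:zeroqv},
\[
 \theta^{-1}\sum_{a\in S}e_i(r_a)X_a\longrightarrow\int_Ee_iU\quad\text{in $L^2$ as $m\to\infty$}.
\]
These limits generate $U|_E$. Approximating $\EE[f\,|\,U|_E]$ by cylinder functions of them gives
\begin{equation}\label{eq:thinning}
 \EE[v(S)]\longrightarrow v_E .
\end{equation}

Apply this with $E=D$, assigning each cube to one of two disjoint classes with probability $\varepsilon/3$ each. For large $m$, there is an assignment in which both classes have volume less than $\varepsilon$ and explain more than $(1-\varepsilon/2)\VV[f]$. Let $E_j$ be the union of the closed dyadic cubes of a sufficiently high level inside the interior of class $j$. These sets are disjoint, and $v_{E_j}>(1-\varepsilon/2)\VV[f]$ by martingale convergence.

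The $n$-th mesh of sequence $j$ uses a level $n'\ge n$ outside $E_j$ and a much higher level $m$ inside. Take uniform arrival times. Choose $\theta$, depending on $n'$, so that no outside cell arrives before $\theta$ with probability at least $1-\varepsilon/2$. This event is independent of the inside arrivals, and on it all variance explained before $\theta$ is credited to cells in $E_j$. By \eqref{eq:thinning}, a sufficiently large $m$ gives $\sum_{a\subset E_j}\phi_a(f)\ge(1-\varepsilon/2)^2\VV[f]$.

For $\varepsilon<1/2$, a common weak limit would give mass greater than $\VV[f]/2$ to each of two disjoint closed sets. This is impossible.
\end{proof}

\begin{remark}[Linear Gaussian models]
Let $\kappa>0$, let $W$ be Gaussian with covariance operator $C$, and let $f=W(g)$. The conditional covariance of $W$ given $Y_s$ is $C(1+sC)^{-1}$, so
\[
 \Phi_f(r)=\int_0^\infty\bigl[(C(1+sC)^{-1}g)(r)\bigr]^2\dd s .
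\]
In the limit, the average over all subsets of cells becomes a one-dimensional integral of solutions of linear equations.
\end{remark}

\subsection{A two-phase material}

The material model of \cite{HG26} has inputs $X_a=\one\{G(r_a)>0\}$, where $G$ is a Gaussian field with exponential covariance. Here a bounded number of cells explains almost all of the variance, and the limit takes a different form.

More generally, let $(X(r))_{r\in D}$ take values in a finite set and be continuous in probability, and put $X_a=X(r_a)$. Let $f$ be a square-integrable function of this field, and write
\[
 v(r_1,\ldots,r_k)=\VV\bigl[\EE[f\,|\,X(r_1),\ldots,X(r_k)]\bigr].
\]
For a probability measure $\lambda$ on $D$, take independent sites $R_1,R_2,\ldots$ with law $\lambda$, and define
\begin{equation}\label{eq:points}
 \Psi_\lambda(A)=\sum_{k\ge1}\EE\bigl[\one\{R_k\in A\}\bigl(v(R_1,\ldots,R_k)-v(R_1,\ldots,R_{k-1})\bigr)\bigr].
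\end{equation}

\begin{theorem}[Limit for point observations]\label{thm:points}
Suppose that the empirical distribution of the points $r_a$ converges weakly to a measure $\lambda$ with full support, and that $f_n\to f$ in $L^2$. Then $\sum_a\phi_a(f_n)\delta_{r_a}$ converges weakly to $\Psi_\lambda$, which has total mass $\VV[f]$. If $f$ is nonconstant, then $\Psi_\lambda$ is not the same for all $\lambda$ with a positive bounded density.
\end{theorem}

\begin{proof}
By \eqref{eq:stability}, we may take $f_n=f$. The function $v$ is continuous on $D^k$. Indeed, up to a constant it is a finite sum of terms $\EE[f\one_J]^2/\PP(J)$, where the events $J$ vary continuously in probability, and each term is at most $\EE[f^2\one_J]$. The first $k$ sites of a uniform permutation converge in law to $(R_1,\ldots,R_k)$. Hence the contribution of the first $k$ positions converges weakly to the first $k$ terms of \eqref{eq:points}.

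The remaining positions have total mass at most $\VV[f]-\EE[v(R_1,\ldots,R_k)]+o(1)$. The sites $R_k$ are almost surely dense, so their values generate the field up to null sets. By martingale convergence, $\EE[v(R_1,\ldots,R_k)]\to\VV[f]$. This proves the first assertion.

For the second, choose sites with $v(r_1,\ldots,r_k)>\frac34\VV[f]$. Let $E$ be a union of small neighborhoods of these sites, such that the inequality persists when each site moves within its neighborhood. Let $\lambda$ be the mixture of the uniform laws on $E$ and $D$ with weights $1-\theta$ and $\theta$. As $\theta\to0$, the probability that $(R_k)$ visits every neighborhood before leaving $E$ tends to one. Thus $\Psi_\lambda(E)>\VV[f]/2$ for small $\theta$. On the other hand, the measure \eqref{eq:points} for the uniform law on $D$ is absolutely continuous, so it gives $E$ mass less than $\VV[f]/2$ if the neighborhoods are small enough.
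\end{proof}

In the material model, $G$ has continuous paths and its zero set has measure zero. The cellwise conductivities therefore converge almost everywhere. If the finite-element spaces become dense, the apparent conductivities $f_n$ converge almost surely, and they converge in $L^2$ because they lie in $[1,10]$. So Theorem~\ref{thm:points} applies. Uniform meshes have a limiting sensitivity map, and graded meshes can have different ones.

The proof also shows that, for a given $\ell^1$ tolerance, only the first $k$ positions of the permutation are needed on fine meshes, with $k$ independent of $n$. In the estimator of \cite{HG26}, these are the levels with at most $k$ retained cells.

\subsection{The Ising model}

Consider the nearest-neighbor ferromagnetic Ising model on the $n^p$ cubes, $p\ge2$, with spins $\sigma_a=\pm1$, plus boundary conditions, zero external field, and inverse temperature $\beta$. For $\beta\ne\beta_c$, normalize the inputs as in Theorem~\ref{thm:short}, with $x_a=(1+\sigma_a)/2$. For $p=2$ and $\beta=\beta_c$, put $X_a=n^{-15/8}\sigma_a$.

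In the critical case, let $\psi_{n,k}$ be the function on $D^k$ that equals $n^{k/8}\EE[\sigma_{a_1}\cdots\sigma_{a_k}]$ on each product of distinct cells and vanishes elsewhere. We use three known results.
\begin{enumerate}
\item[(I1)] The fields $W_n$ converge in law to the continuum magnetization field $W$ \cite{CGN15}.
\item[(I2)] Each $\psi_{n,k}$ converges in $L^2(D^k)$ to a function $\psi_k$, and $\sum_ks^k\sup_n\|\psi_{n,k}\|_2^2/k!<\infty$ for every $s>0$. This is proved in \cite[Section~8]{CSZ17}, using the pointwise limits of \cite{CHI15}.
\item[(I3)] $\psi_2(r,r')>\psi_1(r)\psi_1(r')$ for distinct interior points, by the explicit formulas in \cite{CHI15}.
\end{enumerate}

\begin{theorem}[Ising inputs]\label{thm:ising}
The convergence \eqref{eq:goal} holds for every $\beta$ when $p=2$, and for every $\beta\ne\beta_c$ when $p\ge3$. Let $f_n=W_n(g)$ with $g$ continuous. If $\beta\ne\beta_c$, then $\Phi_f=g^2$. If $p=2$, $\beta=\beta_c$, and $g\ge0$ is not identically zero, then $\int_O\Phi_f>0$ for every nonempty open set $O\subset D$.
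\end{theorem}

\begin{proof}
Let $\beta\ne\beta_c$. Condition (B1) holds because the interaction is ferromagnetic. Monotonicity in the domain gives (B3), with $\nu$ the infinite-volume plus state. By the GHS inequality \cite{GHS70}, covariances decrease as nonnegative fields increase, so the covariances in the box are bounded by those of $\nu$. The latter decay exponentially for all $\beta\ne\beta_c$; see \cite{ABF87,DGR20} and the references therein. Thus (B2) holds and Theorem~\ref{thm:short} applies.

Now let $p=2$ and $\beta=\beta_c$. Condition (A2) holds with $\kappa_n=n^{-7/4}$, since $X_a^2/\kappa_n=|a|$ and $|X_a|/\kappa_n=n^{-1/8}$. Also $|a|/\kappa_n=n^{-1/4}$. By (I2), $\|W_n(g)\|_4=O(\|g\|_\infty)$. With (I1), this gives (A1) and the convergence of linear responses.

Let $\PP^0$ make the spins independent and uniform. The likelihood ratio of the observed spins is
\[
 Z^n_s=\sum_{A\subset S_s}\EE\Bigl[\prod_{a\in A}\sigma_a\Bigr]\prod_{a\in A}\sigma_a
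 =\sum_{k\ge0}\frac1{k!}\sum_{a_1,\ldots,a_k\ \mathrm{distinct}}\psi_{n,k}(r_{a_1},\ldots,r_{a_k})\,\omega_{a_1}\cdots\omega_{a_k},
\]
where $\omega_a=n^{-1/8}\sigma_a\one\{T_a\le s\}$. This is a polynomial chaos expansion of the type studied in \cite{CSZ17}. Under $\PP^0$, the $\omega_a$ are independent and centered, with variance at most $s|a|$. The terms of different degrees are therefore orthogonal, and a term of degree $k$ with symmetric kernel $\psi$ has second moment at most $s^k\|\psi\|_2^2/k!$. By (I2), at the cost of an arbitrarily small error in $L^2(\PP^0)$, we may keep finitely many degrees and replace their kernels by fixed polynomials.

By inclusion--exclusion, the resulting expression is a polynomial in finitely many sums $\sum_ah(r_a)\omega_a^m$ with $h$ polynomial. For $m=1$, these are linear combinations of the coordinates of $Y^n_s/(1+\kappa_ns)$. For $m=2$, they converge in probability to $s\int h$. For $m\ge3$, they converge to zero, because $|\omega_a|\le n^{-1/8}$. The expression is bounded in $L^2(\PP^0)$, so truncating the limiting polynomial in $Y^n_s$ gives \eqref{eq:criterion}. Proposition~\ref{prop:criterion} proves \eqref{eq:goal}.

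Finally, suppose that $\int_O\Phi_f=0$, and take a nonzero continuous $h\ge0$ supported in $O$. Then $\Cov(f,W(h)\,|\,Y_s)=\int_DH_sh=0$ for almost every $s$. By regularity, the conditional means converge in $L^2$ to the unconditional means as $s\to0$. Hence $\Cov(W(g),W(h))=0$. But this covariance equals $\iint g(r)h(r')\{\psi_2(r,r')-\psi_1(r)\psi_1(r')\}\dd r\dd r'$, which is positive by (I3).
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have identified the limits of Shapley effects for several broad classes of dependent spatial inputs. With a nugget, the limiting map is a property of the field and the response alone. Without one, the mesh is part of the definition of the effects, and it should be reported with them. For binary lattice fields with short-range positive dependence, responses that converge in the sense of \eqref{eq:responses} have the same limiting effects as under independence, so no conditional simulation of the lattice field is needed to compute the limit.

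Our results do not give rates of convergence, and the limit in Theorem~\ref{thm:nugget} may be approached slowly when the nugget is small. We have not treated short-range dependence of mixed sign or the critical Ising model in dimension three and above. Formula \eqref{eq:density} involves only a one-parameter family of Gaussian posteriors, for each of which the simulated field is already an exact draw. Adapting the coupled estimators of \cite{HG26} to this family is a natural next step.

\end{document}
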